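\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ve}[2]{\langle #1,#2\rangle}
\newcommand{\err}{\operatorname{err}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\smartparagraph}[1]{\vspace{2pt}\noindent{\bf #1}}

\title{Rounds versus Devices in Federated Learning\\ with Communication Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated learning (FL), compression shortens the message of each device at the price of more communication rounds. We ask how much of this price is unavoidable. We study the basic task of classifying data in $\R^d$ that are linearly separable with margin $\gamma$. The best known methods for it take about $1/\gamma$ rounds, and the known lower bound for unrestricted protocols excludes only a single round. For every $k$, we give an algorithm in which $(d/\gamma)^{O(k)}\epsilon^{-O(1)}$ devices send \emph{one bit} each and which reaches error $\epsilon$ in $\gamma^{-2/k}\operatorname{poly}(k,\log\frac{d}{\gamma\epsilon})$ rounds. Polynomially many devices therefore make the exponent arbitrarily small, and quasi-polynomially many need only \emph{polylogarithmically many rounds}. The same algorithm learns large-margin halfspaces in polylogarithmic parallel time with quasi-polynomial work. We also prove two lower bounds that allow arbitrary compressors, arbitrary local computation and a free downlink. First, any constant number of rounds requires exponentially many devices, and with quasi-polynomially many devices the number of rounds is $(\log\frac1\gamma)^{\Theta(1)}$. Second, training a \emph{linear} model with polynomially many devices, each sending $d^{1-\delta}$ bits, requires polynomially many rounds. The latter bound covers personalized logistic regression.
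\end{abstract}

\section{Introduction}

Federated learning trains a model on data that remain on the devices that produced them \cite{mcmahan,kairouz}. The population of devices can be enormous, but each one can upload very little, because of its bandwidth or its privacy requirements. Messages are therefore compressed \cite{qsgd}, and training proceeds in rounds: the server broadcasts its state, the devices reply, and the server updates the state. Each round waits for slow and intermittently available devices, so the number of rounds is a cost separate from the number of bits.

\subsection{Personalized FL and the price of compression}

Hanzely and Richt\'arik \cite{hr} proposed to train one model $x_i\in\R^d$ for each of $n$ devices by solving
\begin{equation}\label{eq:pfl}
\min_{x_1,\dots,x_n}\ F(x):=\frac1n\sum_{i=1}^n\Big(f_i(x_i)+\frac\lambda2\|x_i-\bar x\|^2\Big),\qquad \bar x:=\frac1n\sum_{i=1}^nx_i .
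\end{equation}
Bergou, Burlachenko, Dutta and Richt\'arik \cite{bbdr} added compression to a local gradient method for \eqref{eq:pfl} and tuned it to minimize the number of rounds. Their convex test problem is regularized logistic regression. Their bound is polynomial in the conditioning of the problem and grows with the variance of the compressors. Since it concerns one algorithm, it leaves the underlying question open:
\begin{center}
\emph{How many rounds does compression force, and can more devices replace them?}
\end{center}

The question is cleanest when each device holds one labeled example and the examples are separable with margin $\gamma$. Without compression, one round suffices, because the devices can upload their examples. Every further round is then due to compression. For gradient methods, more devices reduce the noise in each step, but the number of steps stays near $1/\gamma$ even with acceleration \cite{ls,fgv}. For unrestricted protocols, Dagan and Feldman \cite{dagan} showed that one round is not enough. To our knowledge, nothing was known between these two bounds.

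\subsection{Contributions}

(\emph{i}) \textbf{Exponentially fewer rounds.} For every $k\ge1$, Algorithm~\ref{alg} reaches error $\epsilon$ in
\[
O\Big(k^6\,\gamma^{-2/k}\,\ln d\,\ln\frac1{\gamma\epsilon}\Big)
\]
rounds, using one bit from each of $(d/\gamma)^{O(k)}\epsilon^{-O(1)}$ devices; see Theorem~\ref{thm:main}. The margin is the only assumption on the distribution. The output is a nonlinear classifier.

(\emph{ii}) \textbf{Parallel learning.} Long and Servedio \cite{ls} learned large-margin halfspaces in parallel time about $1/\gamma$, and asked whether polylogarithmic time is possible with polynomially many processors. We obtain polylogarithmic time with quasi-polynomially many processors, and any fixed power of $1/\gamma$, however small, with polynomially many; see Corollary~\ref{cor:par}.

(\emph{iii}) \textbf{Polylogarithmically many rounds are necessary.} With short messages, $R\le\frac13\sqrt{\ln(1/\gamma)}$ rounds require $\exp(\gamma^{-\Omega(1/R)})$ devices to reach error $\gamma$, whatever the form of the classifier; see Theorem~\ref{thm:any}.

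(\emph{iv}) \textbf{Linear models need polynomially many rounds.} If at most $d^k$ devices send $d^{1-\delta}$ bits each, then finding an accurate linear classifier takes $d^{\Omega(\delta/k)}$ rounds. So does solving \eqref{eq:pfl} with the logistic loss; see Theorem~\ref{thm:lin} and Corollary~\ref{cor:pfl}. Thus any polynomial compression ratio turns a one-round problem into one that needs polynomially many rounds. Biased compressors, error feedback and local training cannot prevent this.

\section{Related Work}

Hanzely et al.\ \cite{hhhr} determined the round complexity of \eqref{eq:pfl} for methods whose iterates obey span restrictions, in the spirit of \cite{as}. For recent work that combines local training with bidirectional compression, see \cite{bicolor}. Lower bounds on the total number of bits appear in \cite{ak,ghadiri}, and lower bounds on rounds of parallel gradient queries in \cite{bjlls}. The latter restrict what a device may compute, while we restrict only the length of its message.

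One-bit protocols are closely related to statistical queries \cite{kearns} and to local differential privacy \cite{klnrs}. Smith, Thakurta and Upadhyay \cite{stu} asked how much interaction private convex learning needs, and proved lower bounds for algorithms that examine the loss only near their query points. Daniely and Feldman \cite{df} related non-interactive learning to the margin. Dagan and Feldman \cite{dagan} then proved exponential sample lower bounds for one round, both for large-margin classification and for convex losses of linear models. Theirs is the closest earlier work to our lower bounds. Round hierarchies are known for pointer-chasing problems \cite{jmr}.

Boosting with a black-box weak learner cannot be parallelized substantially without exponentially many calls \cite{ls,kl,lwy}. Our algorithm avoids this obstruction by using the linear structure of the features.

We borrow several tools. The outer loop of the algorithm is exponential reweighting as in AdaBoost \cite{ada}. The inner loop builds a predictor that is good on many subpopulations at once, as in prediction with specialists \cite{fssw} and multi-group learning \cite{ry}. It does so by matrix multiplicative weights \cite{trw,arora}. Squared polynomials served as reweighting certificates for halfspaces in \cite{dktz}. The new ingredient is a potential built from the moments of the unknown margin, which shows that such a predictor accelerates boosting. The lower bounds hide directions by matching moments \cite{dks,dagan}. They control short messages by hypercontractivity, as in \cite{gkkrw}, and use finite differences on square nodes, as in \cite{spalek}. What is new there is the chaining of hidden directions so that each round exposes only one.

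\section{Background and Preliminaries}\label{sec:prelim}

\smartparagraph{Notation.} We write $\|\cdot\|$ for the Euclidean and operator norms, and $\preceq$ for the semidefinite order. An example is a pair $(a,y)$ with $a\in\R^d$, $\|a\|\le1$ and $y\in\{-1,1\}$. A distribution $\cP$ of examples \emph{has margin $\gamma$} if some unit vector $x^*$ satisfies $y\ve{a}{x^*}\ge\gamma$ almost surely. A classifier is a function $s:\R^d\to\R$, and its error is $\err(s):=\cP(y\,s(a)\le0)$. It is \emph{linear} if $s(a)=\ve ax$ for some $x$. Throughout, $d\ge2$ and $\gamma,\epsilon\in(0,\frac12]$.

\smartparagraph{Protocols.} Each of $n$ devices holds an independent example from $\cP$. An \emph{$(n,R,B)$-protocol} has $R$ rounds. In each round the server broadcasts an arbitrary message and prescribes the length, possibly zero, of each reply. The devices then reply simultaneously. A reply is an arbitrary function of the device's example, the earlier communication and shared randomness. Each device sends at most $B$ bits in total. At the end, the server outputs a classifier.

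The protocol \emph{learns with parameters $(d,\gamma,\epsilon)$} if, for every $\cP$ with margin $\gamma$, the output has error at most $\epsilon$ with probability at least $2/3$. Private randomness is covered by treating it as shared.

\section{Compressed Spectral Boosting}

\subsection{Compressed communication}

The algorithm uses a single compressor. Suppose that the server wants $\E\,q(a,y)$ for a function $q$ with $|q|\le\Gamma$. It broadcasts $q$ to a group of fresh devices. Each returns a random sign with mean $q(a,y)/\Gamma$, and the server multiplies the average sign by $\Gamma$. A symmetric matrix is estimated entry by entry, using disjoint groups in the same round. Each device thus sends one bit, once.

\subsection{The Algorithm}

Ordinary boosting tracks the total weight of the examples, and one step may reduce it by only a fraction of order $\gamma^2$. We track the weighted moments of the unknown margin $|\ve a{x^*}|$. We will see that, for any weights, some squared polynomial of degree $k$ in $\ve a{x^*}$ reweights the data so that the label has bias at least $\gamma^{1/(2k)}$. The server does not know this polynomial. It therefore builds one predictor that nearly matches the best constant label under \emph{every} squared-polynomial reweighting. A step along that predictor decreases one of the moments noticeably and barely increases the others.

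Fix an integer $k\ge1$ and define
\[
\phi(a):=\frac{1}{\sqrt{k+1}}\big(1,a,a^{\otimes2},\dots,a^{\otimes k}\big)\in\R^D,\qquad D:=\sum_{j=0}^kd^j ,
\]
so that $0<\|\phi(a)\|\le1$. The parameters are
\[
\beta:=\gamma^{1/(2k)},\qquad \eta:=\frac{\beta}{25(k+1)},\qquad \kappa:=\frac{\epsilon\gamma^{2k}}{8(k+1)},
\]
\[
L:=\Big\lceil\frac{\ln(2D)}{\eta^2}\Big\rceil,\qquad
K:=\Big\lceil\frac{k+1}{\eta\beta}\ln\frac{4}{\epsilon\gamma^{k}}\Big\rceil,\qquad
W:=\frac{4K}{\epsilon\gamma^{k}} .
\]
In Algorithm~\ref{alg}, a hat denotes an estimate. The server broadcasts all estimates, so a fresh device can evaluate every function on its own example.

\begin{algorithm}[ht]
\caption{Compressed spectral boosting}\label{alg}
\begin{algorithmic}
\STATE \textbf{Initialize:} score $s_0(a)=0$ and weight $w_0(a,y)=1$
\FOR{$t=0,1,\dots,K$}
\STATE \textbf{one round:} estimate $m_0=\E[w_t]$ and $M=\E[w_t\,\phi\phi^\top]$
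\STATE \textbf{if} $\hat m_0\le3\epsilon/8$ \textbf{then return} $s_t$
\STATE $\Sigma=\hat M+\kappa I$ \ and \ $\psi(a)=\Sigma^{-1/2}\phi(a)$
\FOR{$l=1,\dots,L$}
\STATE $X_l^\pm=\exp\big(-\eta\sum_{i<l}\hat N_i^\pm\big)$ \ and \ $\displaystyle H_l(a)=\frac{\psi(a)^\top(X_l^+-X_l^-)\psi(a)}{\psi(a)^\top(X_l^++X_l^-)\psi(a)}\in[-1,1]$
\STATE \textbf{one round:} estimate $N_l^\pm=\E\big[w_t\,y\,(H_l\mp1)\,\psi\psi^\top\big]$
\ENDFOR
\STATE $H=\frac1L\sum_{l=1}^LH_l$, \quad $s_{t+1}=s_t+\eta H$, \quad $w_{t+1}=\min\{W,\ w_te^{-\eta yH}\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}

The lemmas of this section are proved in Appendix~\ref{app:upper}.

\subsection{Assumptions}

\begin{assumption}\label{ass:margin}
The distribution $\cP$ has margin $\gamma$, witnessed by the unit vector $x^*$.
\end{assumption}

\begin{assumption}\label{ass:est}
In every iteration, the matrix estimates are symmetric, and
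\[
|\hat m_0-m_0|\le\epsilon/8,\qquad \|\hat M-M\|\le\kappa/2,\qquad \|\hat N_l^\pm-N_l^\pm\|\le\eta .
\]
\end{assumption}

Assumption~\ref{ass:est} describes an event, which the first lemma shows to be likely. Outside this event the algorithm may halt with any output.

\subsection{Auxiliary results}

\begin{lemma}\label{lem:est}
With $(d/\gamma)^{O(k)}\epsilon^{-O(1)}$ devices, Assumption~\ref{ass:est} holds with probability at least $2/3$.
\end{lemma}

The next lemma describes what the inner loop achieves.

\begin{lemma}[One predictor for all reweightings]\label{lem:mmw}
Let Assumption~\ref{ass:est} hold. At the end of iteration $t$, every polynomial $p(a)=\ve c{\phi(a)}$ satisfies
\[
\E[w_t\,yH\,p^2]\ \ge\ \big|\E[w_t\,y\,p^2]\big|-12\eta\,c^\top\Sigma c .
\]
\end{lemma}

For a given iteration $t$, define the moments and the potential
\[
m_j:=\E\big[w_t\,|\ve a{x^*}|^j\big],\qquad \Phi_t:=\sum_{j=0}^k\ln m_{2j}.
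\]
The algorithm never computes $\Phi_t$. Because the margins lie in $[\gamma,1]$, some three consecutive moments are close to a geometric progression.

\begin{lemma}\label{lem:mom}
Let Assumption~\ref{ass:margin} hold. Then some $j\in\{0,\dots,k-1\}$ satisfies $m_{2j+1}\ge\beta\sqrt{m_{2j}m_{2j+2}}$.
\end{lemma}

Together, these two lemmas show that each iteration makes progress.

\begin{lemma}[Descent]\label{lem:descent}
Let Assumptions~\ref{ass:margin} and~\ref{ass:est} hold. If the algorithm does not return in iteration $t$, then $\Phi_{t+1}\le\Phi_t-\eta\beta$.
\end{lemma}

\subsection{Main result}

\begin{theorem}\label{thm:main}
For every integer $k\ge1$, Algorithm~\ref{alg} is an $(n,R,1)$-protocol that learns with parameters $(d,\gamma,\epsilon)$, where
\[
n=(d/\gamma)^{O(k)}\epsilon^{-O(1)}\qquad\text{and}\qquad R=O\Big(k^6\,\gamma^{-2/k}\,\ln d\,\ln\frac1{\gamma\epsilon}\Big).
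\]
The implied constants are absolute. For $k=\lceil\log_2(1/\gamma)\rceil$, this gives $R=O(\ln^6\frac1\gamma\,\ln d\,\ln\frac1{\gamma\epsilon})$.
\end{theorem}

\begin{proof}
There are at most $(K+1)(L+1)$ rounds, with $K=O(k^3\gamma^{-1/k}\ln\frac1{\gamma\epsilon})$ and $L=O(k^3\gamma^{-1/k}\ln d)$. By Lemma~\ref{lem:est}, it remains to bound the error under Assumption~\ref{ass:est}.

We have $\Phi_0\le0$. Also $m_{2j}\ge\gamma^{2j}m_0$, so $\Phi_t\ge(k+1)\ln(\gamma^k\E[w_t])$. By Lemma~\ref{lem:descent}, every iteration $t$ that is reached satisfies
\begin{equation}\label{eq:weight}
\E[w_t]\le\gamma^{-k}\exp\Big(-\frac{t\eta\beta}{k+1}\Big).
\end{equation}
For $t=K$ the right side is at most $\epsilon/4$. Hence the algorithm returns in some iteration $t\le K$, and then $\E[w_t]\le\epsilon/2$.

If the cap $W$ reduces the weight of an example in iteration $\tau<t$, then that example has $w_\tau\ge W/2$. By \eqref{eq:weight} and Markov's inequality, the examples that are ever capped have probability at most $2K\gamma^{-k}/W=\epsilon/2$. All other examples have $w_t=e^{-ys_t(a)}$, which is at least $1$ when $ys_t(a)\le0$. Therefore $\err(s_t)\le\epsilon/2+\E[w_t]\le\epsilon$.
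\end{proof}

Each round consists of averaging and linear algebra, both of which parallelize.

\begin{corollary}[Parallel time]\label{cor:par}
Given independent examples from a distribution with margin $\gamma$, a parallel random access machine with $(d/\gamma)^{O(k)}\epsilon^{-O(1)}$ processors finds, with probability at least $2/3$, a classifier with error at most $\epsilon$ in time $\gamma^{-2/k}\operatorname{poly}(k,\ln\frac d{\gamma\epsilon})$.
\end{corollary}

\begin{remark}
Theorem~\ref{thm:main} tolerates arbitrary heterogeneity among local datasets. If the server samples devices at random and each samples one of its examples, then $\cP$ is the pooled distribution, and only its margin matters.
\end{remark}

\section{Lower Bounds on Rounds and Communication}\label{sec:lower}

The results of this section hold for every protocol of \S\ref{sec:prelim}. We first place no restriction on the classifier.

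\begin{theorem}[Arbitrary classifiers]\label{thm:any}
There is an absolute constant $\gamma_0>0$ such that the following holds. Let $\gamma\le\gamma_0$, $d\ge1/\gamma$ and $1\le R\le\frac13\sqrt{\ln(1/\gamma)}$. If an $(n,R,B)$-protocol learns with parameters $(d,\gamma,\gamma)$, then
\[
\max\{B,\ \ln n\}>\gamma^{-1/(40R)} .
\]
\end{theorem}

Take $d=\lceil1/\gamma\rceil$, $\epsilon=\gamma$, one-bit messages and $n=\lceil\exp(C\ln^2(1/\gamma))\rceil$ for a large constant $C$. By Theorems~\ref{thm:main} and~\ref{thm:any}, the optimal number of rounds then lies between $\frac13\ln^{1/2}(1/\gamma)$ and $O(\ln^8(1/\gamma))$.

For linear models we obtain a polynomial bound, even when messages are almost as long as examples.

\begin{theorem}[Linear classifiers]\label{thm:lin}
Fix $k\ge1$ and $\delta\in(0,1]$, and let $d$ be sufficiently large. Suppose that an $(n,R,B)$-protocol with $n\le d^k$ and $B\le d^{1-\delta}$ learns with parameters $(d,d^{-1/2},d^{-4})$ and always outputs a linear classifier. Then $R\ge d^{\delta/(68k)}$.
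\end{theorem}

In the personalized problem, the server broadcasts once more after the last round, and device $i$ then outputs its own model $x_i$.

\begin{corollary}[Personalized logistic regression]\label{cor:pfl}
Fix $k\ge10$ and $\delta\in(0,1]$, and let $d$ be sufficiently large. Let $d^{10}\le n\le d^k$, $B\le d^{1-\delta}$, $\lambda\ge1$, $\mu=d^{-6}$ and
\[
f_i(x)=\ln\big(1+e^{-y_i\ve{a_i}x}\big)+\tfrac\mu2\|x\|^2 .
\]
Suppose that, on every dataset, an $(n,R,B)$-protocol solves \eqref{eq:pfl} to additive accuracy $d^{-5}$ with probability at least $2/3$. Then $R\ge d^{\delta/(68k)}$.
\end{corollary}

\begin{remark}
The obstruction in Theorem~\ref{thm:lin} comes from limiting bits and rounds together. With $B=O(d\log d)$, the devices can upload rounded examples in one round. With polynomially many rounds, polynomially many one-bit devices suffice \cite{fgv}.
\end{remark}

\begin{remark}
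All three theorems carry over to pure local differential privacy with a constant privacy parameter and one message per device. For Theorem~\ref{thm:main}, apply randomized response to each bit. For the lower bounds, use rejection sampling as in \cite{bs}: a private message is replaced by the index of the first accepted sample among $O(\ln(nd))$ public ones. This fails for some device with probability $o(1)$, and our proofs bound the success probability by $\frac12+o(1)$.
\end{remark}

\section{Conclusion and Future Direction}

For classification with a margin, devices can replace almost all of the rounds that compression costs gradient methods. Polylogarithmically many rounds suffice with quasi-polynomially many devices, and polylogarithmically many are needed. With polynomially many devices, fitting a linear model, personalized or not, still takes polynomially many rounds.

These results concern what is possible in principle. The number of devices is large, the downlink of Algorithm~\ref{alg} is not compressed, and we report no experiments. Theorems~\ref{thm:main} and~\ref{thm:lin} both have exponents of order $1/k$, but they concern different outputs and are not a matching pair. Two questions remain open. Can a linear classifier be found in $\gamma^{-O(1/k)}$ rounds, up to logarithmic factors? Can an arbitrary classifier be found in polylogarithmically many rounds with polynomially many devices?

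\appendix
\section{Proofs of the Lemmas and the Theorems}

\smartparagraph{Overview of results.} Section~\ref{app:upper} completes the analysis of Algorithm~\ref{alg}. Section~\ref{app:tools} proves two lemmas shared by the lower bounds. Sections~\ref{app:any} and~\ref{app:lin} construct the hard distributions.

\subsection{Convergence results}\label{app:upper}

Under Assumption~\ref{ass:est},
\begin{equation}\label{eq:sigma}
M+\tfrac\kappa2I\preceq\Sigma\preceq M+2\kappa I .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
As long as the earlier estimates are accurate, \eqref{eq:sigma} gives $\|\psi\|^2\le2/\kappa$. Every scalar function whose mean is estimated is then bounded by $\Gamma=4W/\kappa$. There are at most $Q=3(K+1)(L+1)D^2$ such functions, and accuracy $\alpha=\min\{\eta,\kappa/2\}/D$ for each of them implies Assumption~\ref{ass:est}. Each group of devices is fresh, so Hoeffding's inequality applies conditionally on the past. By a union bound, $O(\Gamma^2\alpha^{-2}\ln Q)$ devices per function suffice. Finally, $Q$, $\Gamma$ and $1/\alpha$ are all at most $(d/\gamma)^{O(k)}\epsilon^{-O(1)}$.
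\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mmw}]
Let $X_l$, $N_l$ and $\hat N_l$ be the $2D\times2D$ block diagonal matrices formed from their $+$ and $-$ parts. By \eqref{eq:sigma}, $\E[w_t\psi\psi^\top]\preceq I$. Hence $\|N_l\|\le2$ and $\|\hat N_l\|\le3$. With $q_\pm=\psi^\top X_l^\pm\psi$, the definition of $H_l$ gives
\[
\tr(X_lN_l)=\E\big[w_t\,y\,\big(H_l(q_++q_-)-(q_+-q_-)\big)\big]=0 .
\]
Thus $|\tr(X_l\hat N_l)|\le\eta\tr X_l$. We now use the Golden--Thompson inequality, $\tr e^{P+Q}\le\tr(e^Pe^Q)$ for symmetric $P,Q$, and the bound $e^{-z}\le1-z+z^2$ for $|z|\le1$. They give
\[
\tr X_{l+1}\le\tr\big(X_le^{-\eta\hat N_l}\big)\le(1+10\eta^2)\tr X_l .
\]
Since $\tr X_1=2D$, we obtain
\[
-\eta\,\lambda_{\min}\Big(\sum_{l=1}^L\hat N_l\Big)\le\ln\tr X_{L+1}\le\ln(2D)+10\eta^2L\le11\eta^2L .
\]
Consequently $\frac1L\sum_lN_l\succeq-12\eta I$. That is, $\E[w_ty(H\mp1)\psi\psi^\top]\succeq-12\eta I$ for both signs. Evaluating these two quadratic forms at $\Sigma^{1/2}c$ proves the claim.
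\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
The ratios $r_i=m_{i+1}/m_i$ lie in $[\gamma,1]$, and they are nondecreasing by the Cauchy--Schwarz inequality. Hence
\[
\prod_{j=0}^{k-1}\frac{m_{2j}m_{2j+2}}{m_{2j+1}^2}=\prod_{j=0}^{k-1}\frac{r_{2j+1}}{r_{2j}}\le\frac{r_{2k-1}}{r_0}\le\frac1\gamma .
\]
Some factor is therefore at most $\gamma^{-1/k}=\beta^{-2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Since the algorithm did not return, $m_0>\epsilon/4$. So $m_{2j}\ge\epsilon\gamma^{2k}/4$ for $0\le j\le k$. Let
\[
p_j(a):=\ve a{x^*}^j/\sqrt{m_{2j}}=\ve{c_j}{\phi(a)},\qquad \|c_j\|^2=(k+1)/m_{2j} .
\]
Then $\E[w_tp_j^2]=1$, and \eqref{eq:sigma} gives $c_j^\top\Sigma c_j\le1+2\kappa(k+1)/m_{2j}\le2$. Put $\sigma_j:=\E[w_t\,yH\,p_j^2]$. By Lemma~\ref{lem:mmw}, $\sigma_j\ge-24\eta$ for every $j$.

Now take $j$ from Lemma~\ref{lem:mom}, and let $p_\pm=(p_j\pm p_{j+1})/\sqrt2$. Then
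\[
p_+^2+p_-^2=p_j^2+p_{j+1}^2,\qquad p_+^2-p_-^2=2p_jp_{j+1}.
\]
The values of $c^\top\Sigma c$ for $p_+$ and $p_-$ sum to at most $4$. Apply Lemma~\ref{lem:mmw} to both polynomials and add. Since $y\ve a{x^*}^{2j+1}=|\ve a{x^*}|^{2j+1}$, we get
\[
\sigma_j+\sigma_{j+1}\ge\E[w_ty(p_+^2-p_-^2)]-48\eta=\frac{2m_{2j+1}}{\sqrt{m_{2j}m_{2j+2}}}-48\eta\ge2\beta-48\eta .
\]
Thus $\sum_{i=0}^k\sigma_i\ge2\beta-24(k+1)\eta$.

Finally, $w_{t+1}\le w_t(1-\eta yH+\eta^2)$, so the update multiplies $m_{2i}$ by at most $1-\eta\sigma_i+\eta^2$. Using $\ln(1+z)\le z$,
\[
\Phi_{t+1}-\Phi_t\le-\eta\big(2\beta-25(k+1)\eta\big)=-\eta\beta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:par}]
Let $P=(d/\gamma)^k/\epsilon$. Run Algorithm~\ref{alg} with rational approximations of empirical means as the estimates, and regard $\psi$, $H_l$ and $w_t$ as defined exactly by these estimates. It suffices to evaluate each integrand on each example within $\alpha/2$, because this error can be absorbed in Assumption~\ref{ass:est}.

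The matrix $\Sigma$ and its inverse, as well as the arguments of the exponentials, have norm $P^{O(1)}$. The denominator of $H_l$ is at least $\exp(-P^{O(1)})$. So $P^{O(1)}$ bits of precision suffice, with $P^{O(1)}$ terms of the binomial series for $\Sigma^{-1/2}$ and of the exponential series. Repeated squaring evaluates these series in time $\operatorname{poly}(\ln P)$ on $P^{O(1)}$ processors. All earlier predictors can be evaluated simultaneously. The weight then follows from prefix sums, since
\[
\ln w_t=-ys_t-\max\Big\{0,\ \max_{\tau\le t}(-ys_\tau)-\ln W\Big\}.
\]
Each round therefore takes time $\operatorname{poly}(\ln P)$, and Theorem~\ref{thm:main} bounds the number of rounds.
\end{proof}

\subsection{Technical results used for the lower bounds}\label{app:tools}

From here on, $m$ is a large multiple of $4$, and
\[
G:=\Big\{u\in\{-1,1\}^m:\ \prod_iu_i=1\Big\}.
\]
This is a group under the entrywise product $\odot$, and $G=-G$. Let $\pi$ be the law of $\ve uv$ for uniform $u\in G$ and any fixed $v\in G$. It is symmetric and supported on the multiples of $4$ in $[-m,m]$. For such $z$, standard binomial estimates give
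\begin{equation}\label{eq:binom}
\frac1{2\sqrt m}\le\pi(z)\le\frac2{\sqrt m}\ \ \text{if }|z|\le\sqrt m,\qquad
\pi(z)\ge\frac{e^{-z^2/m}}{m+1},\qquad
\pi(|\cdot|>\zeta)\le4e^{-\zeta^2/(2m)} .
\end{equation}

The first lemma says that a short message cannot detect a perturbation whose low moments vanish, if the perturbation is placed along random directions.

\begin{lemma}\label{lem:hide}
Let $\ell,r\ge1$, $b\ge0$ and $4(2B+\ell)(b+\ell)\le J\le m/(2e^4)$. Let $g$ satisfy $|g|\le e^b$. Suppose that, under $\pi^{\otimes\ell}$, we have $\E|g|\le2$ and $\E[gq]=0$ for every polynomial $q$ of degree less than $r$. Then, for independent uniform $u,v\in G^\ell$ and every $A\subseteq G^\ell$,
\[
\E_v\Big|\E_u\big[1_A(u)\,g(\ve{u_1}{v_1},\dots,\ve{u_\ell}{v_\ell})\big]\Big|\le\theta\,\big(\Pr(u\in A)+4^{-B}\big),
\]
where $\theta^2:=8(e^4J/m)^r+2e^{-J/6}$.
\end{lemma}

\begin{proof}
The characters of $G^\ell$ are the monomials $\chi_S$ with $S=(S_1,\dots,S_\ell)$, where each $S_i\subseteq\{1,\dots,m\}$ is identified with its complement. Choose representatives with $|S_i|\le m/2$, and let $|S|=\sum_i|S_i|$. Write $V_j(f)=\sum_{|S|=j}\hat f(S)^2$. We claim that if $\E|f|\le1$ and $|f|\le e^c$ with $c\ge0$, then
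\begin{equation}\label{eq:level}
V_j(f)\le\big(e^2\max\{1,(c+\ell)/j\}\big)^j\qquad(j\ge1).
\end{equation}
Extend $2^\ell f$ by zero to a function $\tilde f$ on the whole cube. This preserves the coefficients $\hat f(S)$, and $\E|\tilde f|\le1$, $|\tilde f|\le e^{c+\ell}$. Bonami's inequality \cite[Ch.~9--10]{od} states that $\sum_S\rho^{|S|}\hat h(S)^2\le\|h\|_{1+\rho}^2$ for every function $h$ on the cube and $\rho\in(0,1]$. Hence $\rho^jV_j(f)\le e^{2\rho(c+\ell)}$. The choice $\rho=\min\{1,j/(c+\ell)\}$ gives \eqref{eq:level}.

Let $f=1_A/(\Pr(u\in A)+4^{-B})$, so that $\E f\le1$ and $f\le e^{2B}$. View $g$ as a function on $G^\ell$ through the block sums. By Parseval's identity,
\[
\E_v\big(\E_u[f(u)g(u\odot v)]\big)^2=\sum_S\hat f(S)^2\hat g(S)^2 ,
\]
and it suffices to bound this sum by $\theta^2$.

Averaging $\chi_S$ over permutations within blocks gives a polynomial of degree at most $|S|$ in the block sums. So $\hat g(S)=0$ for $|S|<r$. Moreover, $\hat g$ is constant on each orbit of these permutations. If $|S|=j$, the orbit has at least $\prod_i(m/|S_i|)^{|S_i|}\ge\max\{(m/j)^j,2^j\}$ elements.

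For $r\le j\le J$, apply \eqref{eq:level} to $f$ and $g/2$, and put $b_1=2B+\ell$ and $b_2=b+\ell$. Level $j$ contributes at most
\[
V_j(f)V_j(g)\Big(\frac jm\Big)^j\le4\Big(\frac{e^4\max\{j,b_1b_2\}}m\Big)^j\le4\Big(\frac{e^4J}m\Big)^j .
\]
These terms sum to at most $8(e^4J/m)^r$. The levels above $J$ contribute at most
\[
2^{-J}\,\E f^2\,\E g^2\le2^{1-J}e^{2B+b}\le2^{1-J}e^{J/2}\le2e^{-J/6}.\qedhere
\]
\end{proof}

The second lemma shows that each round exposes only one hidden direction. It allows a device to speak in several rounds.

\begin{lemma}\label{lem:sim}
Let $T=R+1$, let $v=(v_1,\dots,v_T)$ be uniform in $G^T$, and let the devices draw their inputs independently from a distribution $\cP_v$ on a finite set. Suppose that for each $t\le R$ there are distributions $\cP^t$, depending only on $v_{\le t}$, and $\cQ^t$, depending only on $v_{<t}$, such that every set $A$ satisfies
\begin{equation}\label{eq:close}
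\E\big[\,|\cP_v(A)-\cP^t(A)|\ \big|\ v_{<t}\big]\le\theta\,\big(\cQ^t(A)+4^{-B}\big).
\end{equation}
Then the output of any $(n,R,B)$-protocol can be coupled to agree, with probability at least $1-3nR\sqrt\theta$, with an output $\tilde s$ such that $(\tilde s,v_{<T})$ is independent of $v_T$.
\end{lemma}

\begin{proof}
Fix the shared randomness. The \emph{cell} of a device is the set $A$ of inputs that are consistent with its replies so far, given the transcript. Conditionally on $v$ and the transcript, the inputs are independent, with laws $\cP_v(\cdot\mid A)$. The next reply splits $A$ into at most $2^B$ subcells $A'$.

Define a simulated transcript in which, in round $t$, each device independently selects its subcell according to $\cP^t(\cdot\mid A)$. If $\cP^t(A)=0$, it selects a fixed nonempty subcell. The first $t$ simulated rounds, together with $v_{\le t}$, are independent of $v_{>t}$. Let $\tilde s$ be the output on this transcript.

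While the true and simulated transcripts agree, couple the replies of each device optimally. They then differ in round $t$ with probability at most $\Delta/\cP_v(A)$, where
\[
\Delta:=\sum_{A'}|\cP_v(A')-\cP^t(A')| .
\]
Call $A$ \emph{light} if $\cP_v(A)<\sqrt\theta\,(\cQ^t(A)+2^{-B})$. In the true execution, fix $v$ and the inputs of all other devices. The possible cells of the remaining device then partition its input space into at most $2^B$ parts. So its cell is light with probability at most $2\sqrt\theta$.

If the cell is not light, the replies differ with probability at most $\Delta/\big(\sqrt\theta\,(\cQ^t(A)+2^{-B})\big)$. Evaluate this nonnegative quantity on the simulated transcript. Given $v_{<t}$ and the first $t-1$ simulated rounds, the subcells are fixed and $v_{\ge t}$ is uniform. By \eqref{eq:close}, the quantity has expectation at most $\sqrt\theta$. A union bound over devices and rounds completes the proof.
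\end{proof}

\subsection{Arbitrary classifiers}\label{app:any}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
Suppose that $B$ and $\ln n$ are at most $\gamma^{-1/(40R)}$. Let $T=R+1$, let $m$ be the largest multiple of $4$ with $m\le\gamma^{-1/(R+2)}$, and let $r=\lceil m^{1/12}\rceil$. As $\gamma\to0$, we have $m\to\infty$ uniformly over the allowed $R$. For small $\gamma$,
\[
T\le\tfrac15\ln m,\qquad Tm\le d,\qquad \max\{B,\ln n\}\le m^{1/12},\qquad m^{-T-1}\ge\gamma .
\]

\emph{A perturbation with vanishing moments.} Let $N=\lfloor\sqrt m/(4r^2)\rfloor$, and define the signed measure
\[
\omega:=\frac1N\sum_{l=1}^N\sum_{j=-r}^r(-1)^j\frac{\binom{2r}{r+j}}{\binom{2r}r}\,\delta_{4lj^2}.
\]
If $q$ has degree less than $r$, then $q(4lj^2)$ has degree less than $2r$ in $j$. Its finite difference of order $2r$ vanishes, so $\int q\,d\omega=0$. The support of $\omega$ lies in $[0,\sqrt m]$, with $\omega(0)=1$ and $|\omega(z)|\le2r/N$ for $z>0$. Put
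\[
\varphi(z):=\frac{\pi(0)\,\omega(z)}{\pi(z)},\qquad h(z):=\frac{1[z\ge0]}{\pi([0,m])}\le2 .
\]
Then $\varphi(0)=1$. By \eqref{eq:binom}, for $z\ne0$ we have $|\varphi(z)|\le8r/N=O(m^{-1/4})$, which is at most $3^{-T}$. Under $\pi$, the function $h\varphi$ is orthogonal to all polynomials of degree less than $r$.

\emph{The distribution.} Define functions $U_t$ of $(z_t,\dots,z_T)$ by
\[
U_T:=\frac{1[z_T>0]}{\pi((0,m])},\qquad U_t:=h(z_t)\big(1+\varphi(z_t)(U_{t+1}-1)\big).
\]
By downward induction, $0\le U_t\le3^{T-t+1}$, and $U_t$ has mean $1$ under the product of copies of $\pi$. On the support of $U_1$, some coordinate is nonzero and the first nonzero coordinate is positive.

To sample from $\cP_v$, draw $u\in G^T$ with density $U_1(z_1,\dots,z_T)$ relative to the uniform law, where $z_t=\ve{u_t}{v_t}$. Draw an independent uniform sign $y$, and set $a=yu/\sqrt{Tm}$, padded with zeros. The vector $x=(m^{-t}v_t)_{t\le T}$ has norm at most $\sqrt{2/m}$. If $z_t$ is the first nonzero coordinate, then
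\[
\ve ux\ge4m^{-t}-\sum_{\tau>t}m^{1-\tau}\ge2m^{-T}.
\]
Hence $\cP_v$ has margin at least $m^{-T-1}\ge\gamma$.

\emph{One direction per round.} Let $\cP^t$ be obtained by replacing $U_{t+1}$ with $1$ in the recursion. It is a probability distribution that depends only on $v_{\le t}$. The densities of $\cP_v$ and $\cP^t$ differ by
\[
\prod_{\tau<t}(h\varphi)(z_\tau)\cdot g,\qquad g:=(h\varphi)(z_t)\,(U_{t+1}-1).
\]
The function $g$ satisfies the hypotheses of Lemma~\ref{lem:hide} with $\ell=T-t+1$, $b=2T$ and $J=m^{2/3}$. The resulting $\theta$ has $\sqrt\theta\le e^{-2r}$ for large $m$. Apply the lemma for each fixed $y$ and $u_{<t}$, and average using $|h\varphi|\le h$. This proves \eqref{eq:close}, with $\cQ^t$ of density $\prod_{\tau<t}h(z_\tau)$. Since $n\le e^r$, the coupling of Lemma~\ref{lem:sim} fails with probability $o(1)$.

\emph{The error.} By \eqref{eq:binom}, the event $z_1=\dots=z_{T-1}=0$ has probability at least $(2\sqrt m)^{-(T-1)}>2\gamma$. Conditionally on this event, replacing $v_T$ by $-v_T$ preserves the law of $a$ and flips its label. Every fixed classifier therefore has error greater than $\gamma$ for at least one of the two signs. By Lemma~\ref{lem:sim}, the protocol succeeds with probability at most $\frac12+o(1)$ on average over $v$. This is a contradiction.
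\end{proof}

\subsection{Linear classifiers and personalized logistic regression}\label{app:lin}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
We use only $B=O(d^{1-\delta})$. Asymptotic notation refers to $d\to\infty$ with $k$ and $\delta$ fixed. Let
\[
r=\lceil8(k+1)/\delta\rceil\le17k/\delta,\qquad T=\lceil d^{1/(4r)}\rceil,\qquad m=4\Big\lfloor\frac{d-1}{4T}\Big\rfloor .
\]
It suffices to rule out $R=T-1$, since idle rounds can be added to a shorter protocol. Put $Z_0=\sqrt m\ln d$, and let $Z$ be the least multiple of $4$ with $Z\ge6TZ_0$.

\emph{A hidden atom.} Take the nodes $\zeta_i=i\zeta$ for $i=1,\dots,r$, where $\zeta=4\lfloor\sqrt m/(4r)\rfloor$. Lagrange interpolation gives a signed measure $\Lambda$ on these nodes such that $\int q\,d\Lambda=q(Z)$ whenever $\deg q<r$. Its masses have absolute value at most $(Z/\zeta)^r=d^{1/4+o(1)}$. Define
\[
\nu:=\pi\otimes\pi+d^{-2}\big(\delta_{(Z,Z)}-\Lambda\otimes\Lambda\big).
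\]
By \eqref{eq:binom}, $\pi\otimes\pi$ gives each pair of nodes mass at least $1/(4m)$, while the correction there is at most $d^{-3/2+o(1)}$. So $\nu$ is a probability distribution. Its moments of degree less than $r$ equal those of $\pi\otimes\pi$.

Let $g=\nu/(\pi\otimes\pi)-1$. Then $\E|g|\le2$, and \eqref{eq:binom} gives $|g|\le e^b$ with $b=O(T^2\ln^2d)$. Since $T^3\ln^2d=o(d^{\delta/2})$, Lemma~\ref{lem:hide} applies with $\ell=2$ and $J=e^{-4}md^{-\delta/2}$. It gives $\theta^2=O(d^{-r\delta/2})$, and so $\sqrt\theta=O(d^{-k-1})$.

\emph{The distribution.} Reserve one coordinate, with basis vector $e_0$, and $T$ blocks of $m$ coordinates. Write $[u]_t$ for the vector that equals $u/\sqrt m$ in block $t$ and vanishes elsewhere. An example from $\cP_v$ is $(a,y)=(yc,y)$, where $y$ is an independent uniform sign and $c$ is one of the following:
\begin{itemize}
\item the \emph{anchor} $e_0$, with probability $\frac13$;
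\item the \emph{start} $\frac12[v_1]_1-\frac14e_0$, with probability $\frac13$;
\item for each $t<T$, with probability $\frac1{3(T-1)}$, a \emph{link of level $t$},
\[
\tfrac12\Big([u']_{t+1}-[u]_t+\frac{3Z_0}me_0\Big),
\]
where $(z,z')\sim\nu$ and $(u,u')$ is uniform in $G^2$ subject to $\ve u{v_t}=z$ and $\ve{u'}{v_{t+1}}=z'$.
\end{itemize}
All these vectors have norm at most $1$. Call a link \emph{planted} if $z=z'=Z$.

The vector $x^\circ=e_0+\sum_t[v_t]_t$ has norm $\sqrt{T+1}$. Its inner products with the three kinds of vectors are $1$, $\frac14$ and $(z'-z+3Z_0)/(2m)$. Let $\cP_v'$ be $\cP_v$ conditioned to exclude the links with $z'-z<-2Z_0$. Then $\cP_v'$ has margin at least $Z_0/(2m\sqrt{T+1})\ge d^{-1/2}$. On the excluded set, $\nu$ agrees with $\pi\otimes\pi$, so that set has probability at most $8e^{-(\ln d)^2/2}$. Thus $n$ examples from $\cP_v'$ and from $\cP_v$ can be coupled to agree with probability $1-o(1)$.

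\emph{One direction per round.} Let $\cP^t$ be $\cP_v$ with $(u,u')$ made uniform in all links of level at least $t$. It depends only on $v_{\le t}$. Let $\cQ^t$ be the law of an example built from a link with uniform level and uniform $(u,u')$. Applying Lemma~\ref{lem:hide} to each label and each level at least $t$ gives \eqref{eq:close}. Since $3nT\sqrt\theta=o(1)$, Lemma~\ref{lem:sim} and the symmetry $G=-G$ show that the output $x$ satisfies
\begin{equation}\label{eq:half}
\Pr\big(\ve x{[v_T]_T}>0\big)\le\tfrac12+o(1)
\end{equation}
when $v$ is uniform and the examples come from $\cP_v'$.

\emph{An accurate linear classifier reveals $v_T$.} Suppose that $x$ has error at most $d^{-4}$ under $\cP_v'$. Write $\xi_0=\ve x{e_0}$ and $\xi_t=\ve x{[v_t]_t}$. The anchor and the start are classified correctly, so $\xi_0>0$ and $\xi_1>\xi_0/2$.

The planted links of level $t$ have probability at least $d^{-2}/(3T)$. Hence $x$ errs on a fraction at most $3Td^{-2}<1/m$ of them. Shifting the coordinates of $u\odot v_t$ and $u'\odot v_{t+1}$ cyclically preserves the uniform law on these links. By a union bound, some planted link has all of its $m$ shifts classified correctly. The average of these shifts is
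\[
\frac1{2m}\big(Z[v_{t+1}]_{t+1}-Z[v_t]_t+3Z_0e_0\big),
\]
and by linearity its inner product with $x$ is positive. Therefore
\[
\xi_{t+1}>\xi_t-\frac{3Z_0}{Z}\,\xi_0\ge\xi_t-\frac{\xi_0}{2T}.
\]
Summing over $t<T$ gives $\xi_T>0$. A success probability of $2/3$ thus contradicts \eqref{eq:half}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pfl}]
Draw the data from $\cP_v'$ above, and suppose that $R<T$. In the first round, let each device send two extra bits: its label, and whether it holds the anchor. The server then knows the examples of the anchor devices and can compute their outputs. Let it return the average $\hat x$ of these outputs. The bound \eqref{eq:half} applies to $\hat x$.

Let $x^*$ witness the margin. Setting every $x_i$ to $5\sqrt d\,(\ln d)\,x^*$ shows that $\min F\le d^{-5}+\frac{25}2d^{-5}\ln^2d$. A successful output therefore has $F(x)\le\rho:=15d^{-5}\ln^2d$. With probability $1-o(1)$, at least $n/4$ devices hold the anchor. Since $\lambda\ge1$, we then have
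\[
\|\hat x-\bar x\|^2\le\frac4n\sum_{i=1}^n\|x_i-\bar x\|^2\le8\rho\le1 .
\]
If $y_i\ve{a_i}{\hat x}\le0$, then either $\|x_i-\bar x\|>1$ or $y_i\ve{a_i}{x_i}\le2$. In both cases the $i$th summand of \eqref{eq:pfl} exceeds $1/8$. So the empirical error of $\hat x$ is at most $8\rho=o(d^{-4})$.

By the Vapnik--Chervonenkis bound, the largest gap between the empirical and the true error of a linear classifier has expectation $O(\sqrt{d/n})=O(d^{-9/2})$. Hence $\hat x$ has error at most $d^{-4}$ with probability at least $\frac23-o(1)$. As shown above, this implies $\ve{\hat x}{[v_T]_T}>0$, which contradicts \eqref{eq:half}.
\end{proof}

\end{document}
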